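\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cV}{\mathcal V}
\newcommand{\D}{\mathcal D}
\newcommand{\al}{\alpha}
\newcommand{\sg}{\sigma}
\newcommand{\la}{\lambda}
\newcommand{\ka}{\kappa}
\newcommand{\e}{\varepsilon}
\newcommand{\hF}{\widehat F}

\begin{document}

\title{The Large-Noise Limit of a Mixed Regular-Singular Harvesting Problem with Possibly Degenerate Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

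\begin{abstract}
This paper studies the harvesting-renewing problem with regime switching of Tran, Le, and Yin. They showed that the value function tends to the proceeds of an immediate harvest when a nonvanishing white noise becomes large. We identify the limit for noise $Ns(x,\al)$, $N\to\infty$, with an arbitrary locally Lipschitz profile $s$. We assume that the harvesting rate is locally Lipschitz, that inaction costs nothing, and that the drift satisfies an integral growth condition weaker than theirs. The limit is affine off the zero set of $s$ and is determined by an upwind Bellman equation on that set. This gives a necessary and sufficient condition for immediate harvesting to be asymptotically optimal. If $s$ has no zeros and an integrability condition holds, we compute the term of order $N^{-2}$. If $s$ has finitely many zeros, of order at most $k$, the drift is bounded above, and the cost is locally Lipschitz, the error is $O(N^{-2}\log N)$ for $k=1$ and $O(N^{-2/(2k-1)})$ for $k>1$. These rates are attained.

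\medskip\noindent{\bf Key words.} Harvesting problem, singular control, Markovian switching, large noise, degenerate diffusion, rate of convergence
\end{abstract}

\section{Introduction}

This paper is concerned with the effect of strong environmental noise on the optimal harvesting and renewing of a population. Harvesting was treated as a singular control problem in \cite{AS,LO}. Regime switching was added in \cite{SSZ,TY}, and renewing in \cite{HT,HTPY}. Tran, Le, and Yin \cite{TLY} combined these features with a regular control and with a level $\la$ below which the problem ends.

The result that we improve is their large-noise limit \cite[Theorems 3.6 and 3.7]{TLY}. Let $b$ and $\sg$ be the drift and the noise coefficient, $\delta$ the discount rate, and $q$ the net price of an instantaneous harvest. Suppose that $\la>0$, that $xb\le K(1+x^2)$, and that one of the following holds:
\begin{equation}\label{old}
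\begin{array}{ll}
|\sg|\ge Nx, & qb-\delta q(x-\la)\le K(1+x^\beta)\ \text{ for some }\beta\in(0,1);\\[2pt]
|\sg|\ge N, & qb-\delta q(x-\la)\le K.
\end{array}
\end{equation}
Then the value function tends to $q(x-\la)$ locally uniformly as $N\to\infty$. No rate is stated, and the noise may not vanish anywhere on $[\la,\infty)$. This excludes the usual logistic model, where $\la=0$ and $\sg=Nx$. It also excludes the model of \cite{LO}, where the noise vanishes at the carrying capacity.

We know of no later improvement of these theorems, but three other results are close to ours. Gerber and Shiu \cite{GS} studied the large-variance limit of the explicitly solvable dividend problem for Brownian motion with drift. For a fixed nondegenerate noise, one regime, and singular harvesting only, Saarinen \cite[Proposition 3.4]{Saa} proved that immediate harvesting is optimal from every state exactly when $b(x)\le\delta(x-\la)$ everywhere. Following work of Bauer, Bernard, and Tilloy, Bernardin et al.\ \cite{BCCNP} considered an uncontrolled diffusion between two zeros of the noise, with inward drift at both. They proved that its large-noise limit is, after smoothing in time, a jump process on the two zeros. Our limit theorem is a counterpart of this phenomenon for value functions, with controls, switching, and an arbitrary closed zero set.

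Under assumption (A) of Section 2, we obtain the following results.
\begin{itemize}
\item[(i)] We identify the limiting value function for every $\la\ge0$ and every locally Lipschitz noise profile (Theorem \ref{thm:main}). It depends on the profile only through its zeros. Corollary \ref{cor} states exactly when it equals $q(x-\la)$, and implies both theorems of \cite{TLY}.
\item[(ii)] The growth conditions in \eqref{old} are replaced by $b\le\delta x+\theta(x)$, with $\theta$ nondecreasing and $\int_1^\infty\theta(x)x^{-2}dx<\infty$. This integral test is sharp (Example \ref{ex:growth}).
\item[(iii)] For a profile without zeros that satisfies an integrability condition, we find the term of order $N^{-2}$ explicitly (Theorem \ref{thm:second}).
\item[(iv)] For finitely many zeros of finite order, a drift bounded above, and a locally Lipschitz cost, we find the optimal rate of convergence (Theorem \ref{thm:rate}).
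\end{itemize}

Section 2 describes the model. Section 3 proves estimates on the value function that are uniform in the noise. Section 4 contains the limit theorem and the rates. Examples are given in Section 5, and Section 6 closes with some remarks.

\section{Formulation}

We use the model of \cite{TLY}. Let $w$ be a standard Brownian motion. Let $\Lambda$ be an independent Markov chain on $\M=\{1,\dots,m_0\}$ with generator $\Gamma=(\Gamma_{\al\ell})$. The filtration is the augmented filtration of $(w,\Lambda)$. Fix $\la\ge0$ and put $\cS=[\la,\infty)$. The population size satisfies
\begin{equation}\label{sde}
dX=\big[b(X,\Lambda)-f(X,C)\big]dt+\sg(X,\Lambda)\,dw-dY+dZ,\qquad X(0-)=x\in\cS,
\end{equation}
with $\Lambda(0)=\al$, up to the time $\tau=\inf\{t\ge0:X(t)<\la\}$. The regular control $C$ takes values in a set $\U$. The processes $Y$ and $Z$ record the instantaneous harvests and renewals. Coefficients are extended to $x<0$ by their values at $0$.

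The unit price is $a_1$, and the unit costs of instantaneous harvesting and renewing are $a_2\in(0,a_1)$ and $a_3>0$. The running cost of the regular control is $g$. Put
\[
q=a_1-a_2,\qquad r=a_1+a_3,\qquad p(x,\al,c)=a_1f(x,c)-g(x,\al,c).
\]
With discount rate $\delta>0$, the reward up to time $T$ is
\[
R(T)=\int_0^Te^{-\delta t}p(X,\Lambda,C)\,dt+\int_{[0,T]}e^{-\delta t}\,(q\,dY-r\,dZ).
\]

\medskip\noindent{\bf Control strategy.} A strategy $\Psi=(C,Y,Z)$ is admissible if the following hold.
\begin{itemize}
\item[(a)] $C$ is progressively measurable. The processes $Y$ and $Z$ are adapted, nondecreasing, right-continuous step processes with $Y(0-)=Z(0-)=0$. They have finitely many jumps in bounded intervals, no common jumps, and no jumps after $\tau$.
\item[(b)] $X(t)\in\cS$ for $t\in[0,\tau]$, and $\E\int_{[0,\tau]}e^{-\delta t}dZ<\infty$.
\end{itemize}
The payoff is $J(x,\al,\Psi)=\E R(\tau)$. The value function $V(x,\al)$ is its supremum over admissible strategies. Since $q<r$, a simultaneous harvest and renewal can always be replaced by their net amount without loss.

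Our standing assumption is the following.
\begin{itemize}
\item[(A)]
\begin{itemize}
\item[(a)] The functions $b(\cdot,\al)$ and $\sg(\cdot,\al)$ are locally Lipschitz on $\R_+$.
\item[(b)] The set $\U\subset\R$ is compact and contains $0$. The functions $f$ and $g\ge0$ are bounded and continuous, and vanish when $c=0$. Moreover, $f$ is locally Lipschitz in $x$, uniformly in $c$.
\item[(c)] We have $b(x,\al)\le\delta x+\theta(x)$ on $\cS\times\M$, where $\theta:\R_+\to\R_+$ is nondecreasing and $\int_1^\infty\theta(x)x^{-2}dx<\infty$.
\end{itemize}
\end{itemize}
Since $\theta(x)/x\le\int_x^\infty\theta(y)y^{-2}dy$, the drift has a linear upper bound. Hence \eqref{sde} has a pathwise unique solution that does not explode before $\tau$.

\begin{rem}
The Lipschitz condition on $f$ and the condition $g(\cdot,\cdot,0)=0$ are not assumed in \cite{TLY}. Remark \ref{rem:old} shows that our results nevertheless imply the large-noise theorems of that paper in full. We allow a harvest at time $\tau$, as the proofs there do. We do not require $J\ge0$. This does not change $V$, because inaction has payoff $0$.
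\end{rem}

\noindent{\bf Notation.} For $u\in\R$ and a function $v$ on $\cS\times\M$, define
\begin{align*}
F(x,\al,u)&=u\,b(x,\al)+\max_{c\in\U}\big[(a_1-u)f(x,c)-g(x,\al,c)\big],\\
H(x,\al)&=F(x,\al,q)-\delta q(x-\la),\\
\D v(x,\al)&=\delta v(x,\al)-\sum_{\ell\in\M}\Gamma_{\al\ell}\,v(x,\ell).
\end{align*}
Thus $H$ is the rate of gain from postponing a total harvest. We also use the Godunov form of $F$ (see \cite{BO}):
\[
\hF(x,\al,u_-,u_+)=
\begin{cases}
\max_{u_-\le u\le u_+}F(x,\al,u)&\text{if }u_-\le u_+,\\
\min_{u_+\le u\le u_-}F(x,\al,u)&\text{if }u_-\ge u_+.
\end{cases}
\]
For a probability measure $\nu$ on $\U$, let $\mu_\nu$ and $p_\nu$ be the $\nu$-averages of $b(x,\al)-f(x,\cdot)$ and $p(x,\al,\cdot)$. Then $F(x,\al,u)=\max_\nu[\mu_\nu u+p_\nu]$. Using the minimax theorem when $u_->u_+$, we get
\begin{equation}\label{upwind}
\hF(x,\al,u_-,u_+)=\max_\nu\big[\mu_\nu^+u_+-\mu_\nu^-u_-+p_\nu\big].
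\end{equation}
So $\hF$ is convex and Lipschitz in $(u_-,u_+)$, nonincreasing in $u_-$, and nondecreasing in $u_+$.

Finally, $\cV$ is the set of functions $v:\cS\times\M\to\R_+$ whose difference quotients in $x$ all lie in $[q,r]$ and which satisfy $v(x,\al)/x\to q$ as $x\to\infty$.

\section{Properties of the Value Function}

Assumption (A) is in force throughout this section. We start with bounds that do not depend on $\sg$. Part (a) below and the bounds on the difference quotients are taken from \cite[Lemma 3.1 and Theorem 3.3]{TLY}.

\begin{lem}\label{lem:bound}
\begin{itemize}
\item[\rm(a)] Let $\Phi\in C^2(\cS)$ satisfy $\Phi\ge0$, $q\le\Phi'\le r$, and $\frac12\sg^2\Phi''+F(x,\al,\Phi')\le\delta\Phi$ on $\cS\times\M$. Then $V\le\Phi$.
\item[\rm(b)] Let $q\le u_1<u_2\le r$. There is a concave $\Phi\in C^2(\cS)$, independent of $\sg$, such that $\Phi\ge0$, $u_1\le\Phi'\le u_2$, and $F(x,\al,\Phi')\le\delta\Phi$ on $\cS\times\M$.
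\item[\rm(c)] We have $V\in\cV$. For each $\e>0$ there is $K_\e$, independent of $\sg$, such that
\begin{equation}\label{growth}
q(x-\la)\le V(x,\al)\le(q+\e)x+K_\e .
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
(a) The process $R(t)+e^{-\delta t}\Phi(X(t))$ has nonpositive drift and nonpositive jumps. Hence $\E R(T_n)\le\Phi(x)$ for $T_n=\tau\wedge n\wedge\inf\{t:X(t)\ge n\}$. Let $n\to\infty$, using monotone convergence for the $dY$ term and dominated convergence for the others.

(b) By averaging $\theta$ over $[x,x+1]$ with a smooth weight, we may assume $\theta\in C^1$. Integration by parts gives $\int_1^\infty\theta'(y)y^{-1}dy<\infty$. For $M\ge1$, let $\chi:\R_+\to[0,1]$ be continuous, equal to $0$ on $[0,M]$ and to $1$ on $[M+1,\infty)$. Define
\[
\Phi'(x)=u_1+\frac r\delta\int_x^\infty\frac{\chi(y)\theta'(y)}y\,dy,\qquad
\delta\Phi(0)=r\theta(M+1)+r\|f\|_\infty .
\]
Then $\Phi$ is concave, and $\Phi'\le u_2$ if $M$ is large. Since $\delta(\Phi-x\Phi')'=r\chi\theta'$,
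\[
\delta\Phi(x)\ge\delta x\Phi'(x)+r\theta(x)+r\|f\|_\infty\ge F(x,\al,\Phi'(x)).
\]

(c) The upper bound follows from (a) and (b). For the lower bound, harvest $x-\la$ at time $0$ and then do nothing. For $\la\le x<y$, an initial impulse from one of these points to the other gives $q(y-x)\le V(y,\al)-V(x,\al)\le r(y-x)$.
\end{proof}

From now on we write
\[
G(x,\al,u)=F(x,\al,u)-\D V(x,\al).
\]
By Lemma \ref{lem:bound}(c), as $\sg$ varies these functions are uniformly bounded and equicontinuous on each set $[\la,M]\times\M\times[q,r]$. We also note that if $V(\cdot,\al)-\phi$ has a local extremum at $x_0>\la$, with $\phi\in C^1$, then $\phi'(x_0)\in[q,r]$ and $V(x_0,\al)>0$.

The next lemma is the viscosity property of $V$. Its proof follows the usual pattern \cite{FS,SSZ}. We include it because we need the endpoint $\la$ and degenerate $\sg$.

\begin{lem}\label{lem:visc}
Let $\al\in\M$, and let $\phi$ be of class $C^2$ near $x_0\in\cS$. Put
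\[
Q=\tfrac12\sg^2(x_0,\al)\phi''(x_0)+G(x_0,\al,\phi'(x_0)).
\]
\begin{itemize}
\item[\rm(a)] If $x_0>\la$ and $V(\cdot,\al)-\phi$ has a local minimum at $x_0$, then $Q\le0$.
\item[\rm(b)] If $V(\cdot,\al)-\phi$ has a local maximum at $x_0$ relative to $\cS$, $q<\phi'(x_0)<r$, and $V(x_0,\al)>0$, then $Q\ge0$.
\end{itemize}
\end{lem}

\begin{proof}
We first record the dynamic programming inequalities. Let $\Psi$ be admissible from $(x_0,\al)$, and let $T\le\tau$ be a bounded stopping time. Then
\begin{equation}\label{dp1}
J(x_0,\al,\Psi)\le\E\big[R(T)+e^{-\delta T}V(X(T),\Lambda(T))\mathbf 1_{\{T<\tau\}}\big].
\end{equation}
Indeed, $\Psi$ is a functional of the path of $(w,\Lambda)$. Freeze this path up to $T$. By the strong Markov property of $(w,\Lambda)$ and pathwise uniqueness, for almost every frozen path with $T<\tau$ the part of $\Psi$ after $T$ is admissible from $(X(T),\Lambda(T))$. Its conditional payoff is therefore at most $V(X(T),\Lambda(T))$. This is the standard conditioning argument; compare \cite{CTT}.

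If moreover $T<\tau$ and $X(T)$ is bounded, then
\begin{equation}\label{dp2}
V(x_0,\al)\ge\E\big[R(T)+e^{-\delta T}V(X(T),\Lambda(T))\big].
\end{equation}
To see this, choose $\e$-optimal strategies for the finitely many initial conditions $(\la+j\e,\ell)$ in the relevant range. Follow $\Psi$ up to $T$, harvest down to the nearest such point, and continue with the strategy chosen for it. The payoff is at least the right side of \eqref{dp2} minus $(1+r)\e$.

We may assume $\phi(x_0)=V(x_0,\al)$. Put $\psi(\cdot,\al)=\phi$ and $\psi(\cdot,\ell)=V(\cdot,\ell)$ for $\ell\ne\al$. Let $\varsigma$ be the first jump time of $\Lambda$. Dynkin's formula applies to $\psi$ up to time $\varsigma$, since only $\phi$ is differentiated.

(a) Use a constant control $c$ and no impulses. Let $T$ be the minimum of $t$, $\varsigma$, and the exit time from a small interval around $x_0$ on which $V(\cdot,\al)\ge\phi$. Then \eqref{dp2} holds with $\psi$ in place of $V$. Apply Dynkin's formula, divide by $t$, let $t\downarrow0$, and maximize over $c$. This gives $Q\le0$.

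(b) Suppose $Q<0$. Adding $(x-x_0)^4$ to $\phi$ makes the maximum strict. We can then choose $\ka,\gamma>0$, with $\ka<x_0-\la$ if $x_0>\la$, such that on $I=[x_0-\ka,x_0+\ka]\cap\cS$,
\[
q\le\phi'\le r,\qquad \phi\ge V(\cdot,\al)\ge\gamma,\qquad
\tfrac12\sg^2\phi''+F(\cdot,\al,\phi')-\D\psi(\cdot,\al)\le-\gamma,
\]
and such that $\phi\ge V(\cdot,\al)+\gamma$ at the points of $I$ with $|x-x_0|=\ka$. Redefine $\phi$ outside $I$ so that it is continuous and $\phi-V(\cdot,\al)$ is constant on each component of $\cS\setminus I$. Then $\psi\ge V$, and all difference quotients of $\psi$ lie in $[q,r]$. Hence no impulse increases $R(t)+e^{-\delta t}\psi(X(t),\Lambda(t))$.

Take any admissible $\Psi$ and let $T=1\wedge\varsigma\wedge\tau\wedge\inf\{t:|X(t)-x_0|\ge\ka\}$. Dynkin's formula gives
\[
\E\big[R(T)+e^{-\delta T}\psi(X(T),\Lambda(T))\big]\le V(x_0,\al)-\gamma e^{-\delta}\E T.
\]
On the event $\Omega_0=\{T<1\wedge\varsigma\}$, either $T=\tau$ or $|X(T)-x_0|\ge\ka$. In both cases $\psi-V\mathbf 1_{\{T<\tau\}}\ge\gamma$ at $(X(T),\Lambda(T))$. Since $T+\mathbf 1_{\Omega_0}\ge1\wedge\varsigma$, inequality \eqref{dp1} yields
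\[
J(x_0,\al,\Psi)\le V(x_0,\al)-\gamma e^{-\delta}\E[1\wedge\varsigma].
\]
The last term does not depend on $\Psi$, which contradicts the definition of $V$.
\end{proof}

We next show that $V$ is nearly affine where the noise is large.

\begin{lem}\label{lem:chord}
For each $M>\la$ there is a constant $K$, independent of $\sg$, with the following property. Let $I=[x_-,x_+]\subset[\la,M]$ contain no zero of $\sg(\cdot,\al)$. Let $\bar V$ be the affine function that agrees with $V(\cdot,\al)$ at $x_\pm$. Then
\begin{equation}\label{chord}
\max_I|V(\cdot,\al)-\bar V|\le K\int_I\frac{\min\{y-x_-,\,x_+-y\}}{\sg^2(y,\al)}\,dy.
\end{equation}
If in addition $x_-=\la$ and $V(\la,\al)>0$, then
\begin{equation}\label{bdry}
\bar V'\ge r-K\int_I\sg^{-2}(y,\al)\,dy.
\end{equation}
\end{lem}

\begin{proof}
Take $K$ such that $|G|<K/2$ on $[\la,M]\times\M\times[q,r]$ for every $\sg$. Let $P$ solve $\sg^2(\cdot,\al)P''=-1$ with $P(x_\pm)=0$. By the formula for the Green function of $I$, $P$ lies between $0$ and the integral in \eqref{chord}.

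For $\phi=\bar V-KP$, Lemma \ref{lem:visc}(a) excludes an interior minimum of $V(\cdot,\al)-\phi$. Hence $V(\cdot,\al)\ge\bar V-KP$.

Now let $\phi=\bar V+KP$, which is strictly concave, and suppose that $V(\cdot,\al)-\phi$ has an interior maximum at $x_0$. If $\phi'(x_0)\le q$, this difference is strictly increasing to the right of $x_0$. If $\phi'(x_0)\ge r$, it is strictly decreasing to the left of $x_0$. So $q<\phi'(x_0)<r$, and Lemma \ref{lem:visc}(b) gives a contradiction. This proves \eqref{chord}.

If \eqref{bdry} fails, there is $\phi$ with $\sg^2(\cdot,\al)\phi''=-K$ and $\bar V'<\phi'<r$ on $I$. Then $V(\cdot,\al)-\phi$ is smaller at $x_+$ than at $\la$, so it attains its maximum in $[\la,x_+)$. Since $\bar V'\ge q$, this again contradicts Lemma \ref{lem:visc}(b).
\end{proof}

The last lemma is the main step. It shows that at a zero of the noise the chord slopes of $V$ nearly satisfy an equation in which $\sg$ does not appear. The test functions have different slopes on the two sides of the zero, as in the theory of Hamilton--Jacobi equations on junctions \cite{IM,LS}. Here the corner can be rounded off at almost no cost, because $\sg^{-2}$ is not integrable near a zero.

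\begin{lem}\label{lem:zero}
Let $\sg(z,\al)=0$ and $I=[x_-,x_+]\subset\cS$, where either $x_-<z<x_+$ or $x_-=z=\la<x_+$. Put
\[
u_\pm=\frac{V(x_\pm,\al)-V(z,\al)}{x_\pm-z},\qquad\text{except that }u_-=r\text{ if }z=\la.
\]
Let $0<\gamma\le(r-q)/8$. Suppose that $\zeta\in C^2(I)$ satisfies $|\zeta'|\le\gamma$ and
\begin{equation}\label{osc}
|G(x,\al,u)-G(z,\al,u)|\le\gamma+\tfrac12\sg^2(x,\al)\zeta''(x),\qquad x\in I,\ u\in[q,r].
\end{equation}
Put $L=|b(z,\al)|+\|f\|_\infty$, $\eta=(4+7L)\gamma$, and $\widehat G=\hF(z,\al,u_-,u_+)-\D V(z,\al)$. Then $\widehat G\le\eta$. If $u_->q+\eta$, $u_+<r-\eta$, and $V(z,\al)>0$, then also $\widehat G\ge-\eta$.
\end{lem}

\begin{proof}
We omit $\al$. The function $G(z,\cdot)$ is $L$-Lipschitz. Since $\sg$ is Lipschitz near $z$, we have $\int_z^{z+\ka}\sg^{-2}=\infty$ for every $\ka>0$. So there are continuous functions $\omega\ge0$, supported in $(z,z+\ka)$, with $\sg^2\omega\le1$ and $\int\omega$ arbitrarily large. Given numbers $u_1,u_2$, take $\chi''=(u_2-u_1)\omega/\int\omega$. We obtain $\chi\in C^2(I)$ with $\chi'$ monotone and
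\[
\chi'=u_1\text{ on }[x_-,z],\qquad \chi'=u_2\text{ on }[z+\ka,x_+],\qquad \tfrac12\sg^2|\chi''|\le\gamma .
\]

\emph{Upper bound.} There is an interval $[j_1,j_2]$ with $j_1\le u_+$ and $j_2\ge u_-$ on which $G(z,\cdot)\ge\widehat G$. Indeed, take $[u_+,u_-]$ if $u_+\le u_-$, and otherwise a single maximum point of $G(z,\cdot)$ on $[u_-,u_+]$. Let $u_1=j_2+2\gamma$, $u_2=j_1-2\gamma$, and $\phi=\chi+\zeta$.

For small $\ka$, the chord slope of $\phi$ over $[z,x_+]$ is less than $u_+$. On $[x_-,z]$ we have $\phi'>u_-$. So $V-\phi$ is larger at $x_+$ than at $z$, and the same holds at $x_-$ if $z>\la$. If $z=\la$, then $\phi'(\la)>r$, so $V-\phi$ is strictly decreasing near $\la$. In both cases $V-\phi$ has an interior minimum point $x_0$. The number $\phi'(x_0)$ lies in $[q,r]$ and is within $3\gamma$ of $[j_1,j_2]$. Lemma \ref{lem:visc}(a) and \eqref{osc} give
\[
0\ge-2\gamma+G(z,\phi'(x_0))\ge\widehat G-(2+3L)\gamma .
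\]

\emph{Lower bound.} Under the additional hypotheses there is an interval $[j_1,j_2]\subset[q+4\gamma,r-4\gamma]$, with $j_1\le u_-$ and $j_2\ge u_+$, on which $G(z,\cdot)\le\widehat G+4L\gamma$. If $u_-\le u_+$, take $[u_-,u_+]$. Otherwise take a minimum point of $G(z,\cdot)$ on $[u_+,u_-]$ and project it onto $[q+4\gamma,r-4\gamma]$. The projection moves it by at most $4\gamma$ and keeps it in $[u_+,u_-]$.

Let $u_1=j_1-2\gamma$, $u_2=j_2+2\gamma$, and $\phi=\chi-\zeta$. Then $q<\phi'<r$ on $I$. For small $\ka$, the function $V-\phi$ is smaller at $x_+$ than at $z$, and the same holds at $x_-$ if $z>\la$. It therefore has a maximum point $x_0$ that is either interior or equal to $z=\la$. In both cases $V(x_0)>0$. Lemma \ref{lem:visc}(b) and \eqref{osc} give
\[
0\le2\gamma+G(z,\phi'(x_0))\le\widehat G+(2+7L)\gamma .\qedhere
\]
\end{proof}

\section{The Impact of Large White Noise}

We now fix all data except the noise coefficient $\sg=\sg_N$, and write $V_N$ and $G_N$ for the corresponding functions. We consider families with the following property.
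\begin{itemize}
\item[(N)] For each $\al$ there is a closed set $\cZ_\al\subset\cS$, possibly empty, such that $\sg_N(\cdot,\al)=0$ on $\cZ_\al$ and
\[
\lim_{N\to\infty}\int_I\sg_N^{-2}(x,\al)\,dx=0\quad\text{for every compact interval }I\subset\cS\setminus\cZ_\al .
\]
\end{itemize}
This holds for $\sg_N=Ns$ with any locally Lipschitz $s$, where $\cZ_\al$ is the set of zeros of $s(\cdot,\al)$ in $\cS$. It also holds, with empty sets $\cZ_\al$, in both cases of \eqref{old} when $\la>0$.

\subsection{The Limiting Value Function}

A \emph{slope pair} of $v\in\cV$ at $(z,\al)$ is a pair $(u_-,u_+)$ in which $u_\pm$ is a limit point of $(v(x,\al)-v(z,\al))/(x-z)$ as $x\to z\pm$. At $z=\la$ we set $u_-=r$. The limiting problem is to find $v\in\cV$ such that, for every $\al$:
\begin{itemize}
\item[(L1)] $v(\cdot,\al)$ is affine on each component of $\cS\setminus\cZ_\al$.
\item[(L2)] For every $z\in\cZ_\al$ and every slope pair at $(z,\al)$,
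\[
\max\big\{\hF(z,\al,u_-,u_+)-\D v(z,\al),\ q-u_-,\ u_+-r,\ -v(z,\al)\big\}=0.
\]
\item[(L3)] If $\la\notin\cZ_\al$, then $\max\{v'(\la,\al)-r,\,-v(\la,\al)\}=0$.
\end{itemize}
Condition (L3) is the alternative between renewing and abandoning at the boundary, known from \cite{LZ}.

For the rates we also need approximate solutions. Given $\eta\ge0$, call $v\in\cV$ an \emph{$\eta$-solution} if it satisfies (L1) and, for every $\al$, every $z\in\cZ_\al\cup\{\la\}$, and every slope pair at $(z,\al)$:
\begin{itemize}
\item[(S1)] If $z\in\cZ_\al$, then $\hF(z,\al,u_-,u_+)-\D v(z,\al)\le\eta$.
\item[(S2)] If $u_->q+\eta$, $u_+<r-\eta$, and $v(z,\al)>0$, then $z\in\cZ_\al$ and $\hF(z,\al,u_-,u_+)-\D v(z,\al)\ge-\eta$.
\end{itemize}
The $0$-solutions are exactly the solutions of (L1)--(L3), and they are $\eta$-solutions for every $\eta$.

\begin{lem}\label{lem:comp}
Assume {\rm(A)}. Put $d=(r-q)/3$, and let $\Phi$ be given by Lemma \ref{lem:bound}{\rm(b)} with $q+d\le\Phi'\le r-d$. If $0\le\eta<d$ and $v,\tilde v$ are $\eta$-solutions, then
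\[
|v-\tilde v|\le\eta\,(\Phi/d+2/\delta)\quad\text{on }\cS\times\M .
\]
\end{lem}

\begin{proof}
We use the standard device of mixing one function with a supersolution that satisfies the gradient constraints strictly. Fix $\e\in(\eta/d,1)$ and put $\Delta=v-(1-\e)\tilde v-\e\Phi$. Since $v,\tilde v\in\cV$, we have $\Delta\to-\infty$ as $x\to\infty$. Suppose that its maximum $m$ is positive and is attained in regime $\al$. Let $z$ be the smallest maximum point in that regime. The function $\Delta(\cdot,\al)$ is convex on each component of $\cS\setminus\cZ_\al$, so $z\in\cZ_\al\cup\{\la\}$.

Choose slope pairs $(u_-,u_+)$ of $v$ and $(\tilde u_-,\tilde u_+)$ of $\tilde v$ at $(z,\al)$ along the same sequences. Put $u^\e_\pm=(1-\e)\tilde u_\pm+\e\Phi'(z)$. By maximality,
\[
u_+\le u_+^\e\le r-\e d<r-\eta,\qquad u_-\ge u_-^\e\ge q+\e d>q+\eta .
\]
The second chain also holds when $z=\la$, because then $u_-=\tilde u_-=r$. Moreover $v(z,\al)\ge m>0$. So (S2) applies to $v$, and $z\in\cZ_\al$. By the monotonicity and convexity of $\hF$, and by (S1) for $\tilde v$, we have at $(z,\al)$
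\begin{align*}
\D v\le\hF(u_-^\e,u_+^\e)+\eta
&\le(1-\e)\hF(\tilde u_-,\tilde u_+)+\e F(\Phi')+\eta\\
&\le(1-\e)\D\tilde v+\e\delta\Phi+2\eta .
\end{align*}
Thus $\D\Delta(z,\al)\le2\eta$. At a global maximum $\D\Delta\ge\delta m$, so $m\le2\eta/\delta$. This bound is trivial if $m\le0$. Since $\tilde v\ge0$, we obtain $v-\tilde v\le\e\Phi+2\eta/\delta$. Let $\e\downarrow\eta/d$, and then exchange $v$ and $\tilde v$.
\end{proof}

\begin{thm}\label{thm:main}
Let $\la\ge0$, and assume {\rm(A)} and {\rm(N)}. Then {\rm(L1)--(L3)} has exactly one solution $V_\infty\in\cV$, and
\[
\lim_{N\to\infty}V_N(x,\al)=V_\infty(x,\al)
\]
uniformly on $[\la,M]\times\M$ for every $M>\la$. In particular, the limit depends on the noise only through the sets $\cZ_\al$.
\end{thm}

\begin{proof}
Uniqueness is Lemma \ref{lem:comp} with $\eta=0$. By Lemma \ref{lem:bound}(c) and the Arzel\`a--Ascoli theorem, every sequence $N\to\infty$ has a subsequence along which $V_N$ converges locally uniformly. The limit $v$ belongs to $\cV$ by \eqref{growth}. It suffices to show that $v$ satisfies (L1)--(L3).

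Let $I\subset\cS\setminus\cZ_\al$ be a compact interval of positive length. For large $N$ the integral of $\sg_N^{-2}(\cdot,\al)$ over $I$ is finite, so the Lipschitz function $\sg_N(\cdot,\al)$ has no zero in $I$. By \eqref{chord} and (N), $v(\cdot,\al)$ is affine on $I$. If $\la\in I$ and $v(\la,\al)>0$, then its slope is $r$ by \eqref{bdry}. This proves (L1) and (L3).

Now let $z\in\cZ_\al$, let $(u_-,u_+)$ be a slope pair of $v$ at $(z,\al)$, and fix a small $\gamma>0$. The functions $G_N$ are equicontinuous. So \eqref{osc} holds with $\zeta=0$ for all $N$ once $x_\pm$ are close enough to $z$. Choose $x_\pm$ from sequences that define $u_\pm$, with $x_-=\la$ if $z=\la$. Apply Lemma \ref{lem:zero} to $V_N$. Let first $N\to\infty$, then $x_\pm\to z$, and finally $\gamma\to0$. This gives
\[
\hF(z,\al,u_-,u_+)-\D v(z,\al)\le0 .
\]
Suppose also that $u_->q$, $u_+<r$, and $v(z,\al)>0$. Then the additional hypotheses of Lemma \ref{lem:zero} hold for small $\gamma$, for $x_\pm$ close to $z$, and for large $N$. The same limits give the reverse inequality. This proves (L2).
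\end{proof}

\begin{cor}\label{cor}
Assume {\rm(A)}.
\begin{itemize}
\item[\rm(a)] Under {\rm(N)}, we have $V_N\to q(x-\la)$ on $\cS\times\M$ if and only if, for every $\al$,
\[
H(z,\al)\le0\ \text{ for all }z\in\cZ_\al\setminus\{\la\},\qquad\text{and}\qquad b(\la,\al)\le0\ \text{ if }\la\in\cZ_\al .
\]
\item[\rm(b)] Suppose that, for one regime $\al$, $\int_I\sg_N^{-2}(x,\al)dx\to0$ for every compact interval $I\subset\cS$. Then $V_N(\cdot,\al)\to q(x-\la)$ locally uniformly, whatever the noise is in the other regimes.
\end{itemize}
\end{cor}

\begin{proof}
(a) The function $q(x-\la)$ satisfies (L1) and (L3). At $z>\la$, condition (L2) for it reads $H(z,\al)\le0$. At $z=\la$, it reads $\min_{q\le u\le r}F(\la,\al,u)\le0$. Since $F(\la,\al,u)\ge u\,b(\la,\al)$, with equality at $u=a_1$, this is equivalent to $b(\la,\al)\le0$.

(b) The proof of (L1) and (L3) in regime $\al$ used only $\sg_N(\cdot,\al)$. So every subsequential limit $v\in\cV$ is affine in that regime. Its slope must be $q$, and (L3) gives $v(\la,\al)=0$.
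\end{proof}

\begin{rem}\label{rem:old}
Both cases of \eqref{old} satisfy (A)(c). Let $f$ and $g\ge0$ be only bounded and continuous, as in \cite{TLY}. Replacing $C$ by $f(X,C)$ shows that the value is at most that of the problem with control set $[-\|f\|_\infty,\|f\|_\infty]$, harvesting rate $c$, and zero running cost. That problem satisfies (A), so its value tends to $q(x-\la)$ by Corollary \ref{cor}. The lower bound $q(x-\la)$ is obtained by an immediate harvest, after which the population leaves $\cS$ at once. Thus \cite[Theorems 3.6 and 3.7]{TLY} follow.
\end{rem}

\subsection{Rates of Convergence}

We first treat noise without zeros.

\begin{thm}\label{thm:second}
Assume {\rm(A)}, and let $\sg_N=Ns$, where $s$ has no zero in $\cS\times\M$. Suppose that
\[
\varrho(y)=\frac{2a_1}q\max_{\al\in\M}\frac{H^+(y,\al)}{s^2(y,\al)}
\]
is integrable on $\cS$.
\begin{itemize}
\item[\rm(a)] If $a_2N^2\ge\int_\la^\infty\varrho$, then on $\cS\times\M$
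\[
0\le V_N(x,\al)-q(x-\la)\le N^{-2}\,\overline W(x),\qquad
\overline W(x)=\int_\la^\infty\big((x\wedge y)-\la\big)\varrho(y)\,dy .
\]
\item[\rm(b)] Locally uniformly on $\cS\times\M$,
\[
\lim_{N\to\infty}N^2\big[V_N(x,\al)-q(x-\la)\big]=W(x,\al):=\int_\la^x\sup_{z\ge y}\Big(\int_y^z\frac{2H(t,\al)}{s^2(t,\al)}\,dt\Big)dy .
\]
\end{itemize}
\end{thm}

By (A)(c), the integrability condition holds automatically if $\liminf_{x\to\infty}|s(x,\al)|/x>0$ for all $\al$. It also holds if $H\le0$ for large $x$.

\begin{proof}
(a) The function $u\mapsto F(x,\al,u)-u\,b(x,\al)$ is convex, nonnegative, and zero at $a_1$. So it is nonincreasing on $[q,a_1]$, and $qb\le H+\delta q(x-\la)$. Let $\Phi=q(x-\la)+\psi$ with $0\le\psi'\le a_2$. Then
\[
F(x,\al,\Phi')-\delta\Phi\le H+\psi'b-\delta\psi\le\frac{a_1}qH^++\delta\big[(x-\la)\psi'-\psi\big].
\]
Take $\psi=N^{-2}\overline W$. It is concave and vanishes at $\la$, so the bracket is nonpositive. Also $0\le\psi'\le a_2$, and $\frac12\sg_N^2\psi''=-\frac12s^2\varrho\le-(a_1/q)H^+$. Lemma \ref{lem:bound} gives the claim.

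(b) Fix $\al$ and put $W_N=N^2[V_N(\cdot,\al)-q(x-\la)]$. For large $N$ this function is Lipschitz and nondecreasing, and $0\le W_N\le\overline W$. Note that $\overline W(\la)=0$ and $\overline W(x)=o(x)$. Put
\[
B(x)=\int_\la^x\frac{2H(t,\al)}{s^2(t,\al)}\,dt,\qquad B^*(x)=\sup_{z\ge x}B(z).
\]
Then $B^*$ is finite, continuous, and nonincreasing, and $W'(\cdot,\al)=B^*-B$. For $\phi=q(x-\la)+N^{-2}\psi$, part (a) gives
\begin{equation}\label{expand}
\tfrac12\sg_N^2\phi''+G_N(x,\al,\phi')=\tfrac12s^2(\psi'+B)'+O\big(N^{-2}(1+|\psi'|)\big),
\end{equation}
uniformly on each interval $[\la,M]$.

For the upper bound, fix $\e>0$ and any $M>\la$ so large that $\overline W(M)\le\e(M-\la)$. Choose $\tilde B\in C^1[\la,M]$ with $\tilde B'<0$ and $B^*+\e\le\tilde B\le B^*+2\e$. Let $\psi(\la)=0$ and $\psi'=\tilde B-B\ge\e$. Then $W_N\le\psi$ at $\la$ and at $M$. For large $N$ we have $q<\phi'<r$, and \eqref{expand} is negative. By Lemma \ref{lem:visc}(b), $W_N-\psi$ has no interior maximum. Hence
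\[
W_N\le\psi\le W(\cdot,\al)+2\e(x-\la)\quad\text{on }[\la,M],
\]
and so $\limsup W_N\le W(\cdot,\al)$.

For the lower bound, fix $\e>0$ and $M>\la$. For $z\in(\la,M]$, let
\[
\psi'(x)=B(z)-B(x)-\e(1+z-x).
\]
Then \eqref{expand} is positive on $[\la,M]$ for all large $N$, uniformly in $z$. By Lemma \ref{lem:visc}(a), $W_N-\psi$ has no local minimum in $(\la,z)$. It is strictly increasing near $z$, because $\psi'(z)<0$. Its minimum over any interval $[y,z]$ is therefore attained at $y$, which means that it is nondecreasing on $[\la,z]$. Thus, at each point $y\in(\la,M)$ where $W_N$ is differentiable,
\[
W_N'(y)\ge\max_{y\le z\le M}B(z)-B(y)-\e(1+M).
\]
Integrate over $[\la,x]$, and let $N\to\infty$, $\e\to0$, and $M\to\infty$ in this order. This gives $\liminf W_N\ge W(\cdot,\al)$. The convergence is locally uniform because each $W_N$ is monotone and the limit is continuous.
\end{proof}

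Zeros of the noise can make the convergence slower. For $N\ge2$ and real $k\ge1$, put
\[
\eta_N=\begin{cases}N^{-2}\log N&\text{if }k=1,\\ N^{-2/(2k-1)}&\text{if }k>1.\end{cases}
\]

\begin{thm}\label{thm:rate}
Assume {\rm(A)}, and let $\sg_N=Ns$. Suppose that $b$ is bounded above and that $g$ is locally Lipschitz in $x$, uniformly in $c$. Suppose that each zero set $\cZ_\al$ is finite and that, for some $k\ge1$ and $\ka_0>0$, we have $|s(x,\al)|\ge\ka_0|x-z|^k$ for $x\in\cS$ near each $z\in\cZ_\al$.
\begin{itemize}
\item[\rm(a)] As $N\to\infty$, $\ \sup_{\cS\times\M}|V_N-V_\infty|=O(\eta_N)$.
\item[\rm(b)] Suppose in addition that, for some $\al$ and $z\in\cZ_\al$, we have $|s(x,\al)|=O(|x-z|^k)$ as $x\downarrow z$ and
\[
F\big(z,\al,V_\infty'(z+,\al)\big)>\D V_\infty(z,\al).
\]
Then $\liminf_{N\to\infty}\eta_N^{-1}\sup_{\cS\times\M}|V_N-V_\infty|>0$.
\end{itemize}
\end{thm}

\begin{proof}
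The sequence $\eta_N$ is chosen so that, for fixed $A,h>0$ and large $N$,
\begin{equation}\label{eta}
N^{-2}\int_{A\eta_N}^ht^{1-2k}dt\asymp\eta_N,\qquad N^{-2}\int_{\eta_N}^ht^{-2k}dt=O(1).
\end{equation}

(a) \emph{Step 1: reduction to a bounded interval.} Since $b$ is bounded above, Lemma \ref{lem:bound}(a) applies to $\Phi=qx+K$ for large $K$. So $V_N-q(x-\la)$ is bounded uniformly in $N$, and $\D V_N\ge\delta qx-K'$ for a constant $K'$. Also $F$ is bounded above on $\cS\times\M\times[q,r]$. Hence there is $U$, larger than $\la$ and than all zeros of $s$, such that $G_N<0$ for $x\ge U$, $u\in[q,r]$, and all $N$.

Let $u\in(q,r)$. The function $V_N(x,\al)-ux$ tends to $-\infty$, and by Lemma \ref{lem:visc}(b) it has no local maximum in $(U,\infty)$. So it is nonincreasing there. Letting $u\downarrow q$, we see that $V_N$ has slope $q$ on $[U,\infty)$. The same is then true of $V_\infty$.

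\emph{Step 2: interpolation.} Let $v_N(\cdot,\al)$ agree with $V_N(\cdot,\al)$ on $\cZ_\al\cup\{\la\}$, be affine between consecutive points of this set, and have slope $q$ after the last one. Then $v_N\in\cV$, and $v_N$ satisfies (L1). We claim that
\begin{equation}\label{interp}
\sup_{\cS\times\M}|V_N-v_N|=O(\eta_N).
\end{equation}
Let $z<z'$ be consecutive points of $\cZ_\al\cup\{\la,U+1\}$. By \eqref{chord} and \eqref{eta}, $V_N(\cdot,\al)$ is within $O(\eta_N)$ of its chord on $[z+\eta_N,z'-\eta_N]$. Being $r$-Lipschitz, it is also within $O(\eta_N)$ of its chord on $[z,z']$. When $z'=U+1$, this chord has slope $q+O(\eta_N)$, because $V_N$ has slope $q$ on $[U,U+1]$. Finally, $V_N-v_N$ is constant in $x$ beyond $U$. This proves \eqref{interp}.

\emph{Step 3: $v_N$ is an $O(\eta_N)$-solution.} Fix $h>0$ smaller than the distance between any two points of any one of the sets $\cZ_\al\cup\{\la\}$. Suppose $\la\notin\cZ_\al$ and $v_N(\la,\al)>0$. Then \eqref{bdry} on $[\la,\la+h]$ and \eqref{interp} give $v_N'(\la,\al)\ge r-O(\eta_N)$. So (S2) holds at $\la$.

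Let $z\in\cZ_\al$ and $I=[z-h,z+h]\cap\cS$. The functions $G_N(\cdot,\al,u)$ have a common Lipschitz constant $L_1$ on $I$, for all $N$ and $u\in[q,r]$. Define $\zeta\in C^2(I)$ by $\zeta=0$ for $|x-z|\le\eta_N$ and
\[
\tfrac12\sg_N^2(x,\al)\,\zeta''(x)=L_1\big(|x-z|-\eta_N\big)^+ .
\]
Then $|\zeta'|=O(\eta_N)$ by \eqref{eta}. So Lemma \ref{lem:zero} applies with $\gamma$ equal to a fixed multiple of $\eta_N$. By \eqref{interp}, the chord slopes in that lemma differ from the slope pair of $v_N$ by $O(\eta_N)$, and $\D V_N-\D v_N=O(\eta_N)$. Also $V_N(z,\al)=v_N(z,\al)$. Since $\hF$ is Lipschitz in the slopes, (S1) and (S2) hold at $z$ with $\eta=O(\eta_N)$.

Lemma \ref{lem:comp} now gives $|v_N-V_\infty|=O(\eta_N)$ on $[\la,U]\times\M$. Together with \eqref{interp} and Step 1, this proves (a).

(b) Put $u_+=V_\infty'(z+,\al)$. Choose $h,\gamma>0$ such that $|s(x,\al)|\asymp|x-z|^k$ on $(z,z+h]$ and, for large $N$,
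\[
G_N(x,\al,u)>\gamma\quad\text{for }x\in[z,z+h],\ |u-u_+|\le\gamma .
\]
On $I=[z+\eta_N,z+h]$, let $P$ solve $\sg_N^2(\cdot,\al)P''=-1$ with zero boundary values. By \eqref{eta}, $|P'|\le\int_I\sg_N^{-2}=O(1)$. So there is $\e\in(0,\gamma]$, independent of $N$, with $\e|P'|\le\gamma$.

The function $V_\infty(\cdot,\al)$ is affine on $I$ with slope $u_+$. By Lemma \ref{lem:visc}(a), $V_N(\cdot,\al)-V_\infty(\cdot,\al)-\e P$ attains its minimum over $I$ at an endpoint. Therefore $\e\max_IP\le2\sup|V_N-V_\infty|$. At the midpoint of $I$,
\[
P=\frac12\int_I\frac{\operatorname{dist}(y,\partial I)}{\sg_N^2(y,\al)}\,dy\ge\ka_1N^{-2}\int_{2\eta_N}^{h/2}t^{1-2k}dt
\]
for some $\ka_1>0$. The claim follows from \eqref{eta}.
\end{proof}

\section{Examples}

\begin{exm}[Logistic growth]
Take the data of \cite[Example 5.4]{TLY}: $\M=\{1,2\}$, $b=x(\al-1.5x)$, $f=c$, $g=c^2/10$, $\U=\{j/2:j\in\mathbb Z,\ |j|\le4\}$, $a_1=1.5$, $q=1$, $r=2.25$, and $\delta=0.05$. For $\la=0.2$,
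\[
H(x,\al)=0.61+(\al-0.05)x-1.5x^2 .
\]
This function changes sign once on $\cS$, from positive to negative, at a point $x_\al$. For $s=x$ and for $s=1$, Theorem \ref{thm:second} gives
\[
V_N(x,\al)=x-\la+\frac2{N^2}\int_\la^{x_\al}\big((x\wedge y)-\la\big)\frac{H(y,\al)}{s^2(y)}\,dy+o(N^{-2}).
\]

Now let $\la=0$ and $s=x^k$ with $k\ge1$. By Corollary \ref{cor}, $V_\infty=x$. Since $F(0,\al,q)=0.6>0=\D V_\infty(0,\al)$, Theorem \ref{thm:rate} shows that $\sup|V_N-x|$ has exact order $\eta_N$. So the rate in that theorem is attained for every $k$.
\end{exm}

\begin{exm}[Immigration]
Assume (A), and let $\la=0$, $\sg_N=Nx$, and $b(0,\al)\ge0$ for all $\al$. Put $\rho(\al)=\min_{q\le u\le r}F(0,\al,u)\ge q\,b(0,\al)$. Checking (L1) and (L2) gives
\[
V_\infty(x,\al)=qx+\big((\delta\,\mathrm{Id}-\Gamma)^{-1}\rho\big)(\al).
\]
If there is immigration in some regime, the limit differs from $qx$ and involves the switching rates.
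\end{exm}

\begin{exm}[A crowded environment]
Consider the dynamics of \cite{LO}, with one regime, $b=\mu x(1-x)$, $\mu>0$, and $\sg_N=Nx(1-x)$. Let $0\le\la<1$, $f=c$, $\U=[0,\bar c]$, and $g=0$. At $x=0$ and $x=1$ we have $F(x,u)=\bar c\,(a_1-u)^+$. Conditions (L1)--(L3) are satisfied by
\[
V_\infty(x)=u_*\big((x\wedge1)-\la\big)+q(x-1)^+,\qquad
u_*=\max\Big\{q,\ \frac{a_1\bar c}{\bar c+\delta(1-\la)}\Big\}.
\]
So immediate harvesting is asymptotically optimal if and only if $a_2\bar c\le\delta q(1-\la)$.
\end{exm}

\begin{exm}[Sharpness of the growth condition]\label{ex:growth}
Take one regime, $\la>0$, $\sg_N=Nx$, and $b=\delta x+\theta(x)$. Let $\theta\ge0$ be nondecreasing and locally Lipschitz, with $\int_1^\infty\theta(x)x^{-2}dx=\infty$. We show that $V_N(x)=\infty$ for all $N>0$ and $x>\la$.

Let $\psi$ solve $\frac12N^2x^2\psi''+b\psi'=\delta\psi$ with $\psi(\la)=0$ and $\psi'(\la)=1$. Then $\psi'>0$, since at a first zero of $\psi'$ we would have $\psi''>0$. Consider the strategy whose only action is to harvest $M-\la$ when the population first reaches $M>x$. Its payoff is $q(M-\la)\psi(x)/\psi(M)$. It is therefore enough to show that $\liminf_{M\to\infty}\psi(M)/M=0$.

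Dividing the equation by $x^2$ and integrating gives
\[
\frac{N^2}2\psi'(M)+\delta\frac{\psi(M)}M+\int_\la^M\frac{\theta(y)\psi'(y)}{y^2}\,dy=\frac{N^2}2 .
\]
Hence $\psi(y)\le y$, and the integral stays bounded. Suppose that $\psi(y)\ge\ka y$ for all large $y$, where $0<\ka\le1$, and put $A=2/\ka$. Then $\psi(A^{j+1})-\psi(A^j)\ge A^j$ for large $j$. So the integral over $[A^j,A^{j+1}]$ is at least $\theta(A^j)A^{-j-2}$. These numbers have a divergent sum, because $\theta$ is monotone and $\int_1^\infty\theta(y)y^{-2}dy=\infty$. This is a contradiction.
\end{exm}

\section{Further Remarks}

Large noise does not by itself reduce the value of a population to that of an immediate harvest. Under (A) and (N), the outcome is decided at the states where the noise vanishes.

When these states are isolated, \eqref{upwind} gives the first term of (L2) a simple meaning. It is the Bellman operator of a jump process that moves to the neighboring zero in the direction of the controlled drift. The jump rate is the size of the drift divided by the distance to that zero. For $s=\sin(\pi(x-\la)/h)$, condition (L2) is the upwind Markov chain approximation \cite{KD}, with mesh $h$ and relaxed controls, of the problem without white noise.

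Our results concern value functions, and we have not proved convergence of optimal strategies. Theorem \ref{thm:main} allows infinite zero sets, but we give no rate for them. The proofs use the order of the real line, so models with several species would need a different argument.

\end{document}
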